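# Optimal spectra of reversible stochastic matrices under convex criteria

Claude

*Autonomous unpublished manuscript*

Let π be a positive probability measure on a set of $N$ points. Frigessi, Hwang and Younes found the π-reversible stochastic matrix whose eigenvalues are smallest in the lexicographic order. We determine all π-reversible stochastic matrices whose spectra are minimal under weak majorization, the order defined by the convex, symmetric, nondecreasing functions of the eigenvalues. They are exactly those whose diagonal vanishes except possibly at a most probable state and whose ordered eigenvectors form a nested system of Cauchy vectors. Each is determined by its spectrum, and none has a positive eigenvalue besides 1. We also give a complete system of linear inequalities for the vectors that weakly majorize a π-reversible spectrum. For the reversible chain with least Kemeny constant, we obtain an integral formula for the transition probabilities in terms of $N$ numbers that solve a concave maximization problem. This chain belongs to a one-parameter family whose limit is the lexicographic matrix.

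*AMS 2020 subject classifications.* Primary 60J10, 15B51; secondary 65C05, 15A42.

*Key words and phrases.* Reversible stochastic matrices, majorization, asymptotic variance, Kemeny's constant, Gibbs sampler.

## 1. Introduction

A dynamic Monte Carlo method estimates the mean $\langle f\rangle$ of a function under π by averaging $f$ along a Markov chain. The problem imposes the measure, but we are free to choose the transition matrix $P$. Suppose that $P$ is irreducible and π-reversible, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $e_k$. The average over $n$ steps has variance asymptotic to $v/n$, where

$$v(f,P,\pi)=\sum_{k=2}^N\frac{1+\lambda_k}{1-\lambda_k}\langle f,e_k\rangle^2. \tag{1}$$

Small eigenvalues are therefore desirable, and negative ones improve on independent sampling.

Frigessi, Hwang and Younes (1992), henceforth FHY, made the eigenvalues small one at a time. They showed that the least value of $\lambda_2$ is $-\pi_1/(1-\pi_1)$, where $\pi_1$ is the smallest probability. Minimizing next $\lambda_3$, then $\lambda_4$ and so on, they reached a unique matrix, which we call $M$. Its diagonal vanishes except possibly at the last state, its nontrivial eigenvalues are negative, and its eigenvectors are explicit.

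The lexicographic order gives absolute priority to $\lambda_2$, which governs the worst single function. Other purposes weigh the eigenvalues differently:

- The worst total variance of $k$ centered orthonormal functions is $\sum_{j=2}^{k+1}(1+\lambda_j)/(1-\lambda_j)$.
- The variance of a random function with a rotation-invariant law is governed by Kemeny's constant $\sum_{j\ge2}(1-\lambda_j)^{-1}$.
- In continuous time, the mean chi-square distance to equilibrium at time $t$ is $\sum_{j\ge2}e^{-2t(1-\lambda_j)}$.

All these are convex, symmetric and nondecreasing in the eigenvalues. We ask how much of the structure of $M$ is due to the lexicographic order, and what replaces it under the other criteria.

Call a reversible matrix *admissible* if no other reversible spectrum is at least as good for every such criterion. Our first main result describes all admissible matrices. The zero diagonal of $M$ persists. The eigenvectors become functions of the form $1/(d-\mu)$, of which those of $M$ are the simplest case. The nontrivial eigenvalues remain nonpositive. Thus every criterion can be minimized by a chain that is at least as accurate as independent sampling for *every* function. Our second main result embeds the bound of FHY in a complete family of eigenvalue inequalities.

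Earlier work treats particular criteria or particular constructions. Without reversibility, the average variance was minimized by Chen, Chen, Hwang and Pai (2012), Kemeny's constant by Kirkland (2014), and the worst-case variance by Huang, Liao, Chen and Hwang (2018). Within the reversible class, such problems have been treated numerically as convex programs, usually on a prescribed graph [Boyd, Diaconis and Xiao (2004), Patel, Agharkar and Bullo (2015), Durastante, Gnazzo and Meini (2025)]. We impose no graph. Following Peskun (1973) and Liu (1996), Neal (2024) constructs reversible matrices that improve on independent sampling, including one of minimal trace. Neal and Rosenthal (2025) give conditions under which a reversible matrix cannot be improved for all functions at once. To our knowledge, the admissible matrices have not been described before. Comparing matrices through families of spectral criteria, by duality, is an idea from optimal design [Kiefer (1974)].

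Section 2 contains the characterization, the form of the minimizers of a given criterion, and the inequalities. Section 3 treats sums of negative powers of $1-\lambda_j$, including Kemeny's constant, recovers $M$ as a limit, and comments on Markov random fields.

## 2. Main results

Take $S=\{1,\dots,N\}$ with $N\ge2$, labelled so that $0<\pi_1\le\dots\le\pi_N$. Orthogonality and adjoints refer to $\langle f,g\rangle=\sum_i\pi_if_ig_i$. Let $\delta_i$ and $\mathbf 1_B$ be the indicators of $\{i\}$ and $B$, and let $\Pi$ be the matrix with all rows equal to π. Let $\mathcal R$ be the set of π-reversible stochastic matrices.

For $B\subset S$, let $H(B)$ be the space of functions of mean zero that vanish outside $B$, and let $E_B$ be the orthogonal projection onto it. Put $H=H(S)$. We regard an operator on $H(B)$ as an $N\times N$ matrix by setting it equal to zero on $H(B)^\perp$. If it is self-adjoint, $\lambda(\cdot)$ denotes the nonincreasing list of its $|B|-1$ eigenvalues on $H(B)$. The restriction of $P\in\mathcal R$ to $H$ is $P-\Pi$, and we write $\lambda(P)=(\lambda_2,\dots,\lambda_N)$.

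Let $s_k(x)$ be the sum of the $k$ largest coordinates of $x$. Weak majorization is the relation

$$x\preceq y\iff s_k(x)\le s_k(y)\ \text{ for all }k.$$

We say that $P$ *dominates* $Q$ if $\lambda(P)\preceq\lambda(Q)$. A matrix of $\mathcal R$ is *admissible* if every matrix of $\mathcal R$ that dominates it has the same spectrum.

A *criterion* is a symmetric, convex, lower semicontinuous function $F:\mathbb R^{N-1}\to(-\infty,\infty]$ that is nondecreasing in each coordinate and finite on $(-\infty,1)^{N-1}$. We write $F(P)$ for $F(\lambda(P))$. It is classical that $x\preceq y$ if and only if $F(x)\le F(y)$ for all criteria [Marshall, Olkin and Arnold (2011)]. A criterion is *strict* if $F(x)<F(y)$ whenever $x\preceq y$, $F(y)<\infty$ and $x$ is not a rearrangement of $y$. Examples are $\sum_k\phi(x_k)$ with $\phi$ increasing and strictly convex, and $\sum_kc_ks_k(x)$ with all $c_k>0$.

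We use three standard facts about self-adjoint operators. For the first two, see Lewis (1996) or Borwein and Lewis (2006), Sections 1.2 and 5.2.

**(F1)** We have $\operatorname{tr}XY\le\lambda(X)\cdot\lambda(Y)$. Equality holds if and only if $X$ and $Y$ are *ordered alike*, meaning that both are diagonal with nonincreasing entries in one orthonormal basis.

**(F2)** For a criterion $F$, the function $X\mapsto F(\lambda(X))$ is convex. Its subgradients at $X$ are the operators $W$ that are ordered like $X$ and satisfy $\lambda(W)\in\partial F(\lambda(X))$.

**(F3)** For nonincreasing $w,x\in\mathbb R^n$, we have $w\cdot x=\sum_k(w_k-w_{k+1})s_k(x)$, with $w_{n+1}=0$. Hence $w\cdot x\le w\cdot y$ if $w\ge0$, $y$ is nonincreasing and $x\preceq y$.

We next introduce the eigenvectors. Let $d$ be a function on $B$ with values $t_1>\dots>t_m$ and level sets $B_1,\dots,B_m$. Define an operator on $H(B)$ by $D_Bf=E_B(df)$, and write $D$ for $D_S$. For any operator $Y$ on $H(B)$,

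$$\operatorname{tr}D_BY=\sum_{i\in B}d_iy_{ii}.$$

The spectrum of $D_B$ is well known [Golub (1973)]. The function $\mu\mapsto\sum_{i\in B}\pi_i/(d_i-\mu)$ increases from $-\infty$ to $\infty$ on each interval $(t_{a+1},t_a)$, so it has one zero $\mu_a$ there. The *Cauchy vector*

$$u_a=\frac{\mathbf 1_B}{d-\mu_a}$$

lies in $H(B)$ and satisfies $du_a=\mu_au_a+\mathbf 1_B$. Counting dimensions, the eigenspaces of $D_B$ are

$$H(B_1),\ \mathbb Ru_1,\ H(B_2),\ \dots,\ \mathbb Ru_{m-1},\ H(B_m), \tag{2}$$

with eigenvalues $t_1>\mu_1>t_2>\dots>\mu_{m-1}>t_m$. Spaces of dimension zero are omitted.

When $B$ is an interval of states, we define a *nested Cauchy basis* of $H(B)$ recursively. If $|B|=1$, it is empty. Otherwise choose a nonconstant, nonincreasing $d$ on $B$. Go through (2) in order, listing a nested Cauchy basis of each $H(B_a)$ and the unit vector $u_a/\|u_a\|$ for each line. The result is an ordered orthonormal basis.

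**THEOREM 1.** (a) *A matrix $P\in\mathcal R$ is admissible if and only if*

(i) *$p_{ii}=0$ for all $i<N$, and*

(ii) *there is a nested Cauchy basis $e_2,\dots,e_N$ of $H$ with $Pe_k=\lambda_ke_k$, where $\lambda_2\ge\dots\ge\lambda_N$.*

(b) *Every matrix of $\mathcal R$ is dominated by an admissible one. An admissible matrix is the only matrix of $\mathcal R$ with its spectrum.*

(c) *Every admissible matrix has $\lambda_2\le0$. Consequently every criterion attains its minimum over $\mathcal R$ at an irreducible matrix $P$ such that $v(f,P,\pi)\le\operatorname{var}_\pi f$ for all $f$.*

The proof uses four lemmas. The first gives the sufficiency of (i) and (ii).

**LEMMA 1.** *Let $B$ be an interval, and let $X$ and $Y$ be self-adjoint operators on $H(B)$. Suppose that $X$ is diagonal with nonincreasing entries in a nested Cauchy basis. Suppose also that $\lambda(Y)\preceq\lambda(X)$, and that $y_{ii}\ge x_{ii}$ for all $i\in B$ except possibly the last. Then $Y=X$.*

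**PROOF.** We use induction on $|B|$, the case $|B|=1$ being trivial. Let $d$ be the function chosen at the first stage of the basis. Adding a constant to $d$ does not change the basis, so assume $t_m=0$. Then $w=\lambda(D_B)$ is nonnegative, and (F1) and (F3) give

$$w\cdot\lambda(X)=\operatorname{tr}D_BX\le\operatorname{tr}D_BY\le w\cdot\lambda(Y)\le w\cdot\lambda(X).$$

Equality holds throughout. So $Y$ is ordered like $D_B$: it preserves each space in (2), and its eigenvalues on these spaces come in the order of (2). Moreover, $s_k(\lambda(Y))=s_k(\lambda(X))$ whenever $w_k>w_{k+1}$.

Each $\mu_a$ is a simple positive eigenvalue of $D_B$. The partial sums therefore agree just before and just after the position of $u_a$. It follows that $Yu_a=Xu_a$, and that the restrictions $X_a,Y_a$ to $H(B_a)$ satisfy $\lambda(Y_a)\preceq\lambda(X_a)$.

Thus $Y-X=\sum_a(Y_a-X_a)$, and only the $a$th term contributes to the diagonal on $B_a$. The induction hypothesis applies to each pair $X_a,Y_a$ and gives $Y=X$. □

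**LEMMA 2.** *The set of nested Cauchy bases of $H(B)$ is compact.*

**PROOF.** We again use induction on $|B|$. Take a sequence of such bases, with first-stage functions $d^n$ normalized to have maximum 1 and minimum 0. Along a subsequence, the level sets $B_a$ are fixed, the bases converge, and $d^n$ converges to a nonconstant, nonincreasing function $d$.

The limit is an ordered eigenbasis of the operator $D_B$ associated with $d$. By (2), it consists of bases of the spaces $H(C)$, where $C$ runs over the level sets of $d$, separated by the normalized Cauchy vectors of $d$. These have the correct signs, since each is a limit of vectors that are positive at the first state of $B$. It remains to show that the basis obtained in each $H(C)$ is a nested Cauchy basis.

If $C$ is one of the $B_a$, this is the induction hypothesis. Otherwise $C=B_a\cup\dots\cup B_b$ with $a<b$. The basis is then the limit of the portion of the $n$th list that runs from $H(B_a)$ to $H(B_b)$.

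Consider a Cauchy vector $u=\mathbf 1_B/(d^n-\mu)$ separating two of these spaces. Let $\tilde u=\mathbf 1_C/(d^n-\tilde\mu)$ be the Cauchy vector of $d^n|_C$ whose root $\tilde\mu$ lies between the same two consecutive values of $d^n$. Outside $C$, the vector $u$ stays bounded. Hence

$$\sum_{i\in C}\pi_i(u_i-\tilde u_i)=-\sum_{i\in B\setminus C}\pi_iu_i=O(1).$$

The differences

$$u_i-\tilde u_i=\frac{\mu-\tilde\mu}{(d^n_i-\mu)(d^n_i-\tilde\mu)},\qquad i\in C,$$

all have the same sign. So $\|u-\tilde u\|=O(1)$. On the other hand, $\|\tilde u\|\to\infty$, because the oscillation of $d^n$ on $C$ tends to zero.

Replacing each such $u$ by $\tilde u$ therefore does not change the limit of the normalized vectors. It turns our portion of the list into a nested Cauchy basis of $H(C)$. Since $|C|<|B|$, the induction hypothesis completes the proof. □

The main difficulty is the nonnegativity of the off-diagonal entries. We shall optimize over a smaller class, in which it is automatic, and then show that nothing has been lost. Let $\mathcal A$ be the set of self-adjoint matrices $P$ with $P\mathbf 1=\mathbf 1$, with $p_{ii}\ge0$ for all $i$, and with $P\le0$ as an operator on $H$.

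**LEMMA 3.** (a) *We have $\mathcal A\subset\mathcal R$.*

(b) *Let $d\ge0$ attain its maximum $t_1$ on the set $A$, and let $0\le\zeta\le t_1$. Every $Q\in\mathcal R$ satisfies*

$$\operatorname{tr}(D-\zeta E_A)Q\ge-\langle d\rangle. \tag{3}$$

*Equality holds if $d_iq_{ii}=0$ for all $i$ and $\zeta q_{ij}=0$ for all $i,j\in A$.*

**PROOF.** If $P\in\mathcal A$, then $\Pi-P\ge0$. So the symmetric matrix $(1-p_{ij}/\pi_j)$ is positive semidefinite. Its diagonal entries are at most 1, hence so are all its entries. This proves (a).

For (b), put $q_A=\pi(A)^{-1}\sum_{i,j\in A}\pi_iq_{ij}$. We have

$$\operatorname{tr}DQ=\sum_id_i(q_{ii}-\pi_i),\qquad \operatorname{tr}E_AQ=\sum_{i\in A}q_{ii}-q_A.$$

The left side of (3) is therefore

$$\sum_{i\notin A}d_iq_{ii}+(t_1-\zeta)\sum_{i\in A}q_{ii}+\zeta q_A-\langle d\rangle.\qquad\square$$

**LEMMA 4.** *Let $F$ be a strict criterion, and let $P$ minimize $F$ over $\mathcal A$. There are numbers $d_1\ge\dots\ge d_N\ge0$, with $d_{N-1}>0$, for which the following statements hold. Here $A$ is the set where $d$ is maximal.*

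(a) *We have $d_ip_{ii}=0$ for all $i$, and $P=h(D)$ on $H$ for a nondecreasing function $h$.*

(b) *Either $\lambda_2<0$, or else $2\le|A|<N$, the kernel of $P$ is $H(A)$, and $p_{ij}=0$ for $i,j\in A$.*

(c) *Some $W=D-\zeta E_A$ is a subgradient of $F\circ\lambda$ at $P-\Pi$. Here $\zeta=0$ in the first case of* (b), *and $0\le\zeta\le t_1-\mu_1$ in the second.*

(d) *We have $\operatorname{tr}WP=-\langle d\rangle$, and $P$ minimizes $F$ over all of $\mathcal R$.*

**PROOF.** *Step 1: multipliers.* Put $X=P-\Pi$. The constraints are $X\le0$ on $H$ and $\pi_i+x_{ii}\ge0$. They hold strictly at $-\varepsilon E_S$ for small $\varepsilon>0$, and $F\circ\lambda$ is finite near the feasible set. The Kuhn–Tucker theorem gives a subgradient $W$ at $X$, a vector $d\ge0$ and an operator $Z\ge0$ on $H$ such that

$$W+Z=D,\qquad ZX=0,\qquad d_ip_{ii}=0\ \text{ for all }i.$$

By (F2), $W$ and $X$ are ordered alike. Write $w$ and $x$ for their lists of eigenvalues. Lowering $x_k$ strictly lowers $F$, so $w_k>0$. If $x_k>x_l$, a small transfer from $x_k$ to $x_l$ strictly lowers $F$, so $w_k>w_l$.

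The operator $Z$ is supported on $\ker X$, which is the top eigenspace of $X$ whenever it is nonzero. Hence $D$ is positive definite and commutes with $X$. Its eigenvalues on any eigenspace of $X$ strictly exceed those on every lower eigenspace. This means that $X=h(D)$, with $h$ nondecreasing and nonpositive on the spectrum of $D$. By (2), positive definiteness also shows that $d$ vanishes at no more than one state.

*Step 2: the kernel.* We have $p_{ii}=0$ on $A$. If $A=S$, then $X$ is a scalar on $H$, and this scalar is nonzero because $P\ne\Pi$. So suppose $A\ne S$.

If $P$ annihilates $H(A)$, then $p_{ij}/\pi_j$ does not depend on $j\in A$. Taking $j=i$ shows that $p_{ij}=0$ for all $i,j\in A$.

Suppose that $h(\mu_1)=0$. By monotonicity, $P$ annihilates both $H(A)$ and $u_1$. By the preceding observation and Lemma 3(a), each row $i\in A$ of $P$ is a probability vector carried by $S\setminus A$. But $u_1<0$ on $S\setminus A$. Thus $(Pu_1)_i<0$, a contradiction.

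Therefore $h(\mu_1)<0$. By (2), the kernel is either zero or $H(A)$, which proves (b).

*Step 3: the order of the states.* Suppose $d_i>d_j$, and put

$$c=\tfrac12(d_i+d_j),\qquad f_k=\delta_k/\pi_k-\mathbf 1,\qquad g=f_i-f_j.$$

Then $(D-c)g=\tfrac12(d_i-d_j)(f_i+f_j)$. We also have $\langle Xf_k,f_k\rangle=p_{kk}/\pi_k-1$ and $\|f_k\|^2=1/\pi_k-1$.

Since $c<t_1$ and $h(\mu_1)<0$, we may extend $h$ monotonically to $c$ with $h(c)<0$. The operator $(h(D)-h(c))(D-c)$ is nonnegative, so

$$0\le\langle(X-h(c))g,(D-c)g\rangle=\frac{d_i-d_j}{2}\left[\frac{p_{ii}}{\pi_i}-\frac{p_{jj}}{\pi_j}-h(c)\Big(\frac1{\pi_i}-\frac1{\pi_j}\Big)\right].$$

As $d_i>0$, we have $p_{ii}=0$. It follows that $\pi_i\le\pi_j$. Thus $d$ becomes nonincreasing after a permutation of equally probable states.

Such a permutation leaves $P$ unchanged. Otherwise the average of $P$ and its permuted copy would lie in $\mathcal A$, would dominate $P$, and would have a smaller sum of squared eigenvalues. This contradicts the strictness of $F$. We may therefore apply the permutation to $d$, $W$ and $Z$, which completes (a).

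*Step 4: optimality in $\mathcal R$.* If $\ker X=\{0\}$, then $Z=0$. Otherwise, average $W$ and $Z$ under conjugation by the orthogonal group of $H(A)$. This group fixes $X$ and $D$, and hence preserves the convex set of subgradients at $X$. We obtain a subgradient $W=D-\zeta E_A$ with $\zeta\ge0$. It is ordered like $X$, so $t_1-\zeta\ge\mu_1$. This proves (c).

By (a) and (b), equality holds in (3) for $P$. For every $Q\in\mathcal R$ we conclude that

$$F(Q)\ge F(P)+\operatorname{tr}W(Q-P)\ge F(P).\qquad\square$$

**PROOF OF THEOREM 1.** Suppose that $P\in\mathcal R$ satisfies (i) and (ii), and that $Q\in\mathcal R$ dominates $P$. Lemma 1, applied to $P-\Pi$ and $Q-\Pi$, gives $Q=P$. So $P$ is admissible, and no other matrix of $\mathcal R$ has its spectrum.

Now let $Q\in\mathcal R$ be arbitrary, and consider the strict criteria

$$F_n(x)=\sum_{k=1}^{N-1}\exp\{n[s_k(x)-s_k(\lambda(Q))]\}.$$

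Let $P_n$ minimize $F_n$ over the compact set $\mathcal A$. By Lemma 4(a), $P_n$ satisfies (i). It also satisfies (ii), because it is scalar on each space in (2), with the scalars in nonincreasing order. If $d$ is constant, any nested Cauchy basis will do.

Lemma 4(d) gives $F_n(P_n)\le F_n(Q)=N-1$. Hence

$$s_k(\lambda(P_n))\le s_k(\lambda(Q))+n^{-1}\log(N-1)\qquad\text{for all }k.$$

By Lemma 2, a subsequence converges to a matrix $P\in\mathcal A$ that satisfies (i) and (ii). This matrix is admissible and dominates $Q$.

If $Q$ is itself admissible, it has the spectrum of $P$, and so $Q=P$. Thus every admissible matrix satisfies (i) and (ii) and belongs to $\mathcal A$. This proves (a), (b) and the first assertion of (c). The second follows by replacing a minimizer with an admissible matrix that dominates it, and using (1). □

**REMARK 1.** Choose $d=\delta_k$ on $\{k,\dots,N\}$ at the $k$th stage. The Cauchy vectors are then multiples of

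$$\delta_k-\frac{\pi_k}{\pi_k+\dots+\pi_N}\mathbf 1_{\{k,\dots,N\}},\qquad k=1,\dots,N-1. \tag{4}$$

These are the eigenvectors of $M$ found by FHY. So $M$ is admissible, and Theorem 1(b) extends their uniqueness statement. More generally, two-valued choices of $d$ give, up to order and normalization, Soules bases [Soules (1983), Elsner, Nabben and Neumann (1998)].

**REMARK 2.** Part (c) can fail for nonconvex objectives. For the uniform measure on four points, two disjoint transpositions give $\lambda_3=-1$. On the other hand, $\lambda_2\le0$ and $\operatorname{tr}P\ge0$ force $\lambda_3\ge-\frac12$.

For a strict criterion, a single function $d$ suffices, and the entries of the matrix take a simple form.

**THEOREM 2.** *Let $P$ minimize a strict criterion over $\mathcal R$. Then statements* (a) *and* (b) *of Lemma 4 hold for some $d_1\ge\dots\ge d_N\ge0$ with $d_{N-1}>0$. Moreover, with $b=d-Pd$,*

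$$p_{ij}=\pi_j\,\frac{b_i-b_j}{d_i-d_j}\qquad\text{whenever }d_i\ne d_j. \tag{5}$$

**PROOF.** By strictness, $P$ is admissible. It therefore belongs to $\mathcal A$, and Lemma 4 applies. Write $X=P-\Pi$ and $\Delta=\operatorname{diag}(d)$. The relation $XD=DX$ reads

$$X\Delta-\Delta X=X\Delta\Pi-\Pi\Delta X.$$

Its $(i,j)$ entry is $(p_{ij}-\pi_j)(d_j-d_i)=\pi_j[(Pd)_i-(Pd)_j]$, which is (5). □

Thus, apart from ties, the ratios $p_{ij}/\pi_j$ are the slopes of the lines joining $N$ points of the plane. They form a Loewner matrix.

**REMARK 3.** Theorem 1 makes admissibility easy to verify. Suppose $\pi_N<\frac12$, and put

$$d_i=-\frac{\kappa\pi_i}{1-2\pi_i},\qquad \kappa^{-1}=1+\sum_i\frac{\pi_i^2}{1-2\pi_i}.$$

Then $d$ is nonincreasing, and $P=\Pi+D$ has zero diagonal and entries

$$p_{ij}=\frac{\kappa\pi_j}{2}\left(\frac1{1-2\pi_i}+\frac1{1-2\pi_j}\right),\qquad i\ne j.$$

Conditions (i) and (ii) hold, so $P$ is admissible. These are the conditional probabilities in the scheme of Brewer (1963) and Durbin (1967) for drawing two units without replacement.

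We turn to the restrictions that π places on the spectrum. By (2), the eigenvalues $w_1\ge\dots\ge w_{N-1}$ of $D$ are the zeros of the polynomial

$$\sum_i\pi_i\prod_{j\ne i}(d_j-z).$$

The next result is in the spirit of the Schur–Horn theorem [Horn (1954)], with one eigenvector prescribed and all entries nonnegative.

**THEOREM 3.** *Let $x_1\ge\dots\ge x_{N-1}$ be real numbers. There is a matrix $P\in\mathcal R$ with $\lambda(P)\preceq x$ if and only if*

$$w_r(x_1+\dots+x_r)+\sum_{k>r}w_kx_k\ \ge\ -\sum_i\pi_id_i \tag{6}$$

*for all $1\le r\le N-1$ and all $d_1=\dots=d_r\ge d_{r+1}\ge\dots\ge d_N\ge0$.*

**PROOF.** If $r=1$ or $d_r=d_{r+1}$, the coefficients on the left of (6) form the list $\lambda(D)$. Otherwise $A=\{1,\dots,r\}$, and they form the list $\lambda(D-(t_1-\mu_1)E_A)$. In both cases they are nonnegative and nonincreasing. Necessity follows from (3), (F1) and (F3).

Conversely, suppose that no such $P$ exists. The set

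$$\{y\in\mathbb R^{N-1}:\ \text{some }P\in\mathcal R\text{ has }s_k(\lambda(P))\le y_k\text{ for all }k\}$$

is closed and convex, and it does not contain $(s_k(x))_k$. Separation gives $F=\sum_kc_ks_k$, with $c_k\ge0$, such that $F(x)<\min_{\mathcal R}F$. After a small perturbation all $c_k$ are positive, so $F$ is strict.

Take $P$, $d$ and $W$ from Lemma 4. Since $F$ is positively homogeneous, its subgradients satisfy $\lambda(W)\cdot x\le F(x)$ and $\operatorname{tr}WP=F(P)$. Therefore

$$\lambda(W)\cdot x\le F(x)<F(P)=-\langle d\rangle.$$

By Lemma 4(c), $\lambda(W)$ is either the list of coefficients in (6) for $r=1$, or a convex combination of the lists for $r=1$ and $r=|A|$. One of the inequalities (6) therefore fails. □

**REMARK 4.** Take $d=\mathbf 1_A$ with $A=\{1,\dots,r\}$. Then $w_r=1-\pi(A)$, and (6) gives

$$\lambda_2+\dots+\lambda_{r+1}\ge-\frac{\pi(A)}{1-\pi(A)}.$$

The case $r=1$ is the bound of FHY. For general $r$, equality is attained when $\pi(A)\le\pi_{r+1}$. To see this, merge $A$ into one state, run the matrix $M$ of the merged measure, and choose a state according to $\pi(\cdot\mid A)$ on each entry to $A$. This adds $r-1$ zeros to the spectrum of the merged chain.

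## 3. Kemeny's constant and local updating

We now specialize to the strict criteria

$$\Phi_\beta(P)=\sum_{k=2}^N(1-\lambda_k)^{-\beta},\qquad 0<\beta<\infty,$$

which are infinite for reducible matrices. The quantity $\Phi_1$ is Kemeny's constant. By (1), if $f$ is uniformly distributed on the unit sphere of $H$, the mean of $v(f,P,\pi)$ is $2\Phi_1(P)/(N-1)-1$.

Put $\alpha=1/(\beta+1)$, and define a concave function on $[0,\infty)^N$ by

$$G_\beta(d)=(\beta+1)\sum_{k=1}^{N-1}w_k^{1-\alpha}-\beta\sum_{i=1}^Nd_i,\qquad w=\lambda(D).$$

**THEOREM 4.** (a) *The criterion $\Phi_\beta$ has a unique minimizer $P_\beta$ in $\mathcal R$, and $\Phi_\beta(P_\beta)=\max G_\beta$. If $d$ is any maximizer of $G_\beta$, then*

$$I-P_\beta=D^{-\alpha}\quad\text{on }H.$$

*For $i\ne j$, the entries of $P_\beta$ are*

$$p_{ij}=\frac{\pi_j}{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^\infty\frac{t^{-\alpha}\,dt}{(d_i+t)(d_j+t)\sum_k\pi_k/(d_k+t)}. \tag{7}$$

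*All the nontrivial eigenvalues of $P_\beta$ are negative.*

(b) *As $\beta\to\infty$, the matrix $P_\beta$ converges to $M$.*

**PROOF.** We first drop the sign constraints off the diagonal. Minimize $\Phi_\beta$ over the self-adjoint matrices with $P\mathbf 1=\mathbf 1$, $P<I$ on $H$, and $p_{ii}\ge0$. The function is strictly convex. Its sublevel sets are compact, since $I-P\ge0$ has trace at most $N$. So there is a unique minimizer $P$. After rescaling the multipliers, the Kuhn–Tucker conditions read

$$(I-P)^{-\beta-1}=D\ \text{ on }H,\qquad d\ge0,\qquad d_ip_{ii}=0. \tag{8}$$

For $t>0$, the resolvent of $D$ on $H$ is

$$(D+t)^{-1}f=\frac{f-c}{d+t},\qquad c=\frac{\langle f/(d+t)\rangle}{\langle1/(d+t)\rangle}.$$

This expression vanishes on constants, so it also gives the matrix of the resolvent. Inserting it into the classical formula

$$D^{-\alpha}=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^\infty t^{-\alpha}(D+t)^{-1}\,dt$$

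yields (7). The off-diagonal entries are therefore positive, so $P$ is stochastic and is the unique minimizer in $\mathcal R$. Positivity also excludes the second alternative of Lemma 4(b). By Theorem 2, $\lambda_2<0$.

Now let $d\ge0$ be arbitrary, and put $\gamma_k=1-\lambda_{k+1}(P_\beta)$. The weighted inequality of arithmetic and geometric means gives

$$(\beta+1)w_k^{1-\alpha}\le\gamma_k^{-\beta}+\beta w_k\gamma_k,$$

with equality exactly when $w_k=\gamma_k^{-\beta-1}$. By (F1),

$$\sum_kw_k\gamma_k\le\operatorname{tr}D(I-P_\beta)=\sum_id_i(1-p_{ii})\le\sum_id_i.$$

Thus $G_\beta(d)\le\Phi_\beta(P_\beta)$, with equality exactly when $d$ satisfies (8). This proves (a).

For (b), Lemma 4(c) with $\zeta=0$ allows us to take $d$ nonincreasing in (8). Let $P$ be a limit point of $P_\beta$ as $\beta\to\infty$. Suppose that $\lambda_{k+1}(P)>\lambda_{k+2}(P)$, where $1\le k\le N-2$. Along the subsequence,

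$$\frac{w_{k+1}}{w_k}=\Big(\frac{\gamma_k}{\gamma_{k+1}}\Big)^{\beta+1}\longrightarrow0.$$

Let $f$ be a unit vector in the span of the last $N-1-k$ eigenvectors of $P_\beta$. By (2) we have $w_k\le d_k$, and so

$$w_k\sum_{i\le k}\pi_if_i^2\le\langle Df,f\rangle\le w_{k+1}.$$

Hence the last $N-1-k$ eigenvectors of $P$ vanish on $\{1,\dots,k\}$. Counting dimensions, they span $H(\{k+1,\dots,N\})$.

This holds at every gap in the spectrum of $P$, so $P$ is diagonal in the basis (4). The $k$th vector of (4) vanishes before state $k$ but not at state $k$. The equations $p_{11}=\dots=p_{N-1,N-1}=0$, which pass to the limit, thus form a nonsingular triangular system for the eigenvalues. The matrix $M$ satisfies the same system, so $P=M$. □

**COROLLARY 1.** *For any fixed $0<\beta<\infty$, the following are equivalent:*

(i) *one matrix of $\mathcal R$ minimizes every criterion;*

(ii) *$M$ minimizes $\Phi_\beta$;*

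(iii) *$\pi_2=\dots=\pi_N$.*

**PROOF.** All three statements hold if $N=2$, so let $N\ge3$. A matrix as in (i) dominates $M$, and hence equals $M$ by Remark 1. So (i) implies (ii).

Assume (ii). By (8), the eigenvector $\delta_1-\pi_1\mathbf 1$ of $M$ is an eigenvector of $D$. So $(d-\mu)(\delta_1-\pi_1\mathbf 1)$ is constant for some $\mu$, and $d$ is constant on $\{2,\dots,N\}$. This constant is positive because $D>0$. Thus the diagonal of $M$ vanishes.

For $2\le i<j$, the vector $\delta_i/\pi_i-\delta_j/\pi_j$ is an eigenvector of $D$, hence of $M$, with some eigenvalue $\lambda<0$ for $M$. Evaluating the eigenvector equation at $i$ and at $j$ gives

$$-\frac{\lambda}{\pi_i}=\frac{m_{ij}}{\pi_j}=\frac{m_{ji}}{\pi_i}=-\frac{\lambda}{\pi_j}.$$

This proves (iii).

Assume (iii). By uniqueness, $M$ is invariant under permutations of $\{2,\dots,N\}$. It therefore has trace zero and $\lambda_3=\dots=\lambda_N$. For every $P\in\mathcal R$, the inequality $s_k(\lambda(P))\ge s_k(\lambda(M))$ holds at $k=1$ by FHY, and at $k=N-1$ because $\operatorname{tr}P\ge0$. Its left side is concave in $k$ and its right side is affine. So it holds for all $k$, which gives (i). □

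**REMARK 5.** Consider the measure $\pi=(\frac16,\frac13,\frac12)$ used as an example by FHY. The matrices of $\mathcal R$ with $p_{11}=p_{22}=0$ are

$$\begin{pmatrix}0&y&1-y\\ y/2&0&1-y/2\\ (1-y)/3&(2-y)/3&2y/3\end{pmatrix},\qquad 0\le y\le1.$$

The trace increases with $y$, while $\lambda_2$ is convex with its only minimum at $y=\frac25$, the matrix $M$. The admissible matrices are therefore those with $0\le y\le\frac25$.

Kemeny's constant equals $(3-2y/3)/(2-y^2)$. It is least at $y=(9-\sqrt{73})/2$, where its value is $(9+\sqrt{73})/12\approx1.462$. The value for $M$ is $205/138\approx1.486$. For general π, we have no closed form for the maximizer of $G_\beta$.

**REMARK 6.** For a positive Markov random field on a finite lattice, the random-scan Gibbs sampler averages single-site updates. Each update is block diagonal, with one independent-sampling block for each configuration of the other sites.

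Replace every block by an admissible matrix for the corresponding conditional law. By Theorem 1(c), the quadratic form of the sampler does not increase. Since inversion reverses the order of positive operators, no asymptotic variance increases either. If the matrices $P_\beta$ are used, the decrease is strict for every nonconstant function, because such a function is nonconstant on some block.

This comparison argument is that of FHY, Theorem 3(a), and of Neal and Rosenthal (2025). Our contribution is the description of all admissible local rules. Their optimality concerns one block at a time, and we do not claim that the resulting sampler is optimal among all single-site dynamics.

## References

BORWEIN, J. M. and LEWIS, A. S. (2006). *Convex Analysis and Nonlinear Optimization*, 2nd ed. Springer, New York.

BOYD, S., DIACONIS, P. and XIAO, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Rev.* **46** 667–689.

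BREWER, K. R. W. (1963). A model of systematic sampling with unequal probabilities. *Austral. J. Statist.* **5** 5–13.

CHEN, T.-L., CHEN, W.-K., HWANG, C.-R. and PAI, H.-M. (2012). On the optimal transition matrix for Markov chain Monte Carlo sampling. *SIAM J. Control Optim.* **50** 2743–2762.

DURASTANTE, F., GNAZZO, M. and MEINI, B. (2025). Kemeny's constant minimization for reversible Markov chains via structure-preserving perturbations. arXiv:2510.24679.

DURBIN, J. (1967). Design of multi-stage surveys for the estimation of sampling errors. *Appl. Statist.* **16** 152–164.

ELSNER, L., NABBEN, R. and NEUMANN, M. (1998). Orthogonal bases that lead to symmetric nonnegative matrices. *Linear Algebra Appl.* **271** 323–343.

FRIGESSI, A., HWANG, C.-R. and YOUNES, L. (1992). Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. *Ann. Appl. Probab.* **2** 610–628.

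GOLUB, G. H. (1973). Some modified matrix eigenvalue problems. *SIAM Rev.* **15** 318–334.

HORN, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* **76** 620–630.

HUANG, L.-J., LIAO, Y.-T., CHEN, T.-L. and HWANG, C.-R. (2018). Optimal variance reduction for Markov chain Monte Carlo. *SIAM J. Control Optim.* **56** 2977–2996.

KIEFER, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* **2** 849–879.

KIRKLAND, S. (2014). On the Kemeny constant and stationary distribution vector for a Markov chain. *Electron. J. Linear Algebra* **27** 354–372.

LEWIS, A. S. (1996). Convex analysis on the Hermitian matrices. *SIAM J. Optim.* **6** 164–177.

LIU, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika* **83** 681–682.

MARSHALL, A. W., OLKIN, I. and ARNOLD, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, New York.

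NEAL, R. M. (2024). Modifying Gibbs sampling to avoid self transitions. arXiv:2403.18054.

NEAL, R. M. and ROSENTHAL, J. S. (2025). Efficiency of reversible MCMC methods: Elementary derivations and applications to composite methods. *J. Appl. Probab.* **62** 188–208.

PATEL, R., AGHARKAR, P. and BULLO, F. (2015). Robotic surveillance and Markov chains with minimal weighted Kemeny constant. *IEEE Trans. Automat. Control* **60** 3156–3167.

PESKUN, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

SOULES, G. W. (1983). Constructing symmetric nonnegative matrices. *Linear and Multilinear Algebra* **13** 241–251.
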